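# NONLINEAR SUFFICIENT DIMENSION REDUCTION FOR FUNCTIONAL DATA WITH MANY-TO-ONE LINKS

Claude

*Autonomous unpublished manuscript*

We study regressions in which the law of a response, possibly a random function, depends on a fully observed random function through an unknown smooth link and $d$ unknown members of a reproducing kernel Hilbert space with bounded kernel. The link may fold, cross itself and have singular points, provided that it determines its argument up to $k$ alternatives in a quantitative sense. We construct a polynomial-time estimator, free of tuning parameters, of the conditional mean embedding, which generates the central σ-field. If the link has $2kd+1$ bounded derivatives, the $L_2$ error is of order $n^{-1/4}$ under every distribution of the predictor. For the nested Gaussian kernel this rate is minimax, whereas the regression fit underlying functional generalized sliced inverse regression has at best a logarithmic worst-case rate. For this kernel and a multinomial or Gaussian response with $q$ free parameters, we also locate a computational threshold. If $d\le q$, the rate $n^{-1/4}$ is attained for an open dense set of smooth links. If $d>q$ and learning parity with noise is hard for quasi-polynomial circuits, then for a generic smooth link no efficient estimator has any polynomial worst-case rate, even when the link is known.

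*Key words and phrases.* Central σ-field, computational lower bound, Kergin interpolation, minimax rate, reproducing kernel Hilbert space, sliced inverse regression.

## 1. Introduction.

Sufficient dimension reduction (SDR) replaces a predictor by a few functions of it without modelling how they act on the response. The functions are linear in Li (1991) and, for curves, in Ferré and Yao (2003). Lee, Li and Chiaromonte (2013) allowed them to be nonlinear, which leads to the relation

$$Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_d(X).\tag{1}$$

Li and Song (2017) formulated (1) for random functions $X$ and $Y$. They placed the $f_i$ in a reproducing kernel Hilbert space (RKHS) $\mathfrak M_X$ nested over the space of curves, and obtained the rate $n^{-1/4}$ for functional generalized sliced inverse regression (f-GSIR). Under eigenvalue decay, Choi, Tang and Li (2026) improved this to nearly $n^{-1/3}$.

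Both rates hold in the RKHS norm, and both need a regression operator of finite rank that satisfies a source condition. This puts the conditional means $E[h(Y)|X]$ themselves in $\mathfrak M_X$, up to constants. Relation (1) says only that they are functions of $f(X)$, and a smooth function of a member of $\mathfrak M_X$ need not belong to $\mathfrak M_X$. So the question behind the theory remains: for which unknown links can (1) be estimated accurately and efficiently, when nothing is assumed about the distribution of the curves?

Many-to-one links have been a central difficulty of SDR since Cook and Weisberg (1991). In this paper, we show that smooth links with a finite ambiguity cost nothing in the rate, whereas links with a continuum of ambiguity are generically intractable. There are three main results.

1. For links of finite order (Definition 1) with enough bounded derivatives, a recursive version of f-GSIR attains the $L_2$ rate $n^{-1/4}$ in polynomial time (Theorem 2). It needs no linearity, completeness, finite-rank or source condition. For the Gaussian kernel the rate is minimax (Theorem 4). If the curves lie in a Sobolev ball and the link is smoother still, a retuned version comes arbitrarily close to the faster minimax exponent (Theorem 3).
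2. For the Gaussian kernel and the same class of links, every fit confined to a linear space of polynomial dimension chosen from the predictors has at best a logarithmic worst-case rate (Theorem 5).
3. For the Gaussian kernel and a multinomial or Gaussian response with $q$ parameters, a generic smooth link is tractable if $d\le q$. Under a hardness assumption on noisy parity, it is intractable if $d>q$ (Theorem 6).

The closest distribution-free results concern monotone links. For one index, see Kalai and Sastry (2009), Kakade et al. (2011) and Hu, Tian and Yang (2024). Agarwal et al. (2014) feed predictions back into least squares, for links that are strongly monotone gradients with inverse in a known finite dictionary. Allen-Zhu and Li (2019) use a related feedback to outperform kernels. Recent efficient methods for several indices and general links rely on the geometry of the design [Latourelle-Vigeant and Misiakiewicz (2026), Wu and Maggioni (2026)].

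Our estimator refits within level sets of its current prediction. This device comes from boosting; see Kalai (2007) and Globus-Harris et al. (2023), where convergence rests on a weak-learning property. For a binary response and one index, that work already suggests some polynomial rate for piecewise monotone links. The new ingredient here is a contraction theorem for singular, Hilbert-valued links of any number of indices. Sharing one low-rank reduction among the slices then gives the exact rate.

Section 2 describes the model, and Section 3 gives the contraction theorem. The estimator is constructed in Section 4 and analyzed in Section 5. Section 6 treats the threshold, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2. Functional nonlinear SDR with links of finite order.

Let $X$ and $Y$ take values in closed subsets of separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Let $\kappa_X$ and $\kappa_Y$ be continuous positive definite kernels on these sets, bounded by 1, with RKHSs $\mathfrak M_X$ and $\mathfrak M_Y$. We assume that $\kappa_Y$ is characteristic, so that distinct laws have distinct mean elements.

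The nested Gaussian kernel $\exp(-\gamma\|x-x'\|^2)$ has these properties [Wynne and Duncan (2022)]. The linear kernel $\kappa_X$ on the unit ball gives the model of functional linear SDR. A categorical response is coded by orthonormal vectors, with the linear kernel.

Write $\phi(y)=\kappa_Y(\cdot,y)$ and $\|F\|_2^2=\int\|F\|^2dP_X$. Our estimand is

$$m(x)=E[\phi(Y)\mid X=x]\in\mathfrak M_Y .$$

The following standard fact explains this choice.

**PROPOSITION 1.** *Up to null sets, $\sigma(m(X))$ is the central σ-field $\mathcal G_{Y|X}$, that is, the smallest $\mathcal G\subseteq\sigma(X)$ with $Y\perp\!\!\!\perp X\mid\mathcal G$.*

For a fixed function $\hat m$, the error $\|\hat m-m\|_2$ bounds the distance from $\hat m(X)$ to the $\mathcal G_{Y|X}$-measurable elements. It also bounds the distance between $E[\phi(Y)|X]$ and $E[\phi(Y)|\hat m(X)]$. Thus it controls both the bias of the reduction $\hat m(X)$ and its lack of exhaustiveness.

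Relation (1) is equivalent to $m=g\circ f$, where $f=(f_1,\dots,f_d)$. We call $g:\mathbb R^d\to\mathfrak M_Y$ the *link*. Let $\mathbb I=[-1,1]^d$.

**DEFINITION 1.** A map $g$ has *order $k$ with constant $L$* on $U\subseteq\mathbb I$ if, for each $v\in U$, there are $v_1,\dots,v_k\in\mathbb I$, not necessarily distinct, such that

$$\prod_{j=1}^k|u-v_j|\le L\,\|g(u)-g(v)\|\qquad\text{for all }u\in U.\tag{2}$$

Order 1 means that $g$ has a Lipschitz inverse. The link $u^2$ has order 2, with $v_1=v$ and $v_2=-v$. For $k>1$, the σ-field $\mathcal G_{Y|X}$ may be strictly smaller than $\sigma(f(X))$.

Fix integers $d,k,s\ge1$ and a number $L\ge1$. Put $\|g\|_{C^S}=\max_{0\le j\le S}\sup_u\|D^jg(u)\|$.

**ASSUMPTION 1.** $\|f_i\|_{\mathfrak M_X}\le1$ for $i=1,\dots,d$.

This is a normalization, and it implies $f(X)\in\mathbb I$.

**ASSUMPTION 2.** $g\in C^{ks+1}(\mathbb R^d;\mathfrak M_Y)$ and $\|g\|_{C^{ks+1}}\le L$. Moreover, $g$ has order $k$ with constant $L$ on a compact set $U\subseteq\mathbb I$ that contains $f(X)$ almost surely.

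Let $\mathcal P=\mathcal P(d,k,s,L)$ be the set of laws of $(X,Y)$ for which $m=g\circ f$ for such a pair $(f,g)$.

A notion from singularity theory gives a sufficient condition for finite order. Let $\mathcal E_v$ be the ring of germs of smooth functions at $v$. A smooth map $G:\mathbb R^d\to\mathbb R^q$ is *finite at $v$* if the ideal generated by the components of $G-G(v)$ has finite codimension in $\mathcal E_v$. For $d=1$, this says that some derivative of $G$ of positive order is nonzero at $v$. Let $C^\infty(\mathbb I;\mathbb R^q)$ be the Fréchet space of restrictions of smooth maps to $\mathbb I$.

**PROPOSITION 2.** (a) *A map that is finite at every point of $\mathbb I$ has finite order on $\mathbb I$.* (b) *If $d\le q$, such maps form an open dense subset of $C^\infty(\mathbb I;\mathbb R^q)$.*

Part (b) is classical and is due to Tougeron; see Golubitsky and Guillemin (1973), Chapter VII. It cannot be replaced by a statement about injective maps, since folds survive perturbation when $d=q$.

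**EXAMPLE 1.** Let $\kappa_Y$ be Gaussian, and let

$$Y(t)=\sum_{j=1}^qG_j(f(X))\rho_j(t)+\varepsilon(t).$$

Here the $\rho_j\in\mathcal H_Y$ are linearly independent, and $\varepsilon$ is any random element independent of $X$. Then $g=\mu\circ G$, where $\mu(\theta)(y)=F(y-\sum\theta_j\rho_j)$ and $F(y)=E\kappa_Y(y,\varepsilon)$.

The function $F$ is positive and tends to zero along every line, so it is neither constant nor periodic in any direction. Hence the smooth map $\mu$ is an injective immersion, and is bi-Lipschitz on compact sets. Therefore $g$ has finite order whenever $G$ does. One instance is $G(u)=(\cos a_1u_1,\sin a_2u_2)$ with $a_1a_2\ne0$, the link of Model III-3 in Li and Song (2017).

**EXAMPLE 2.** Let $Y=f(X)\varepsilon$ with $\varepsilon\sim N(0,1)$ independent of $X$, as in their Model I-3, and let $\kappa_Y$ be Gaussian. The coordinate $g(u)(0)=(1+2\gamma u^2)^{-1/2}$ is finite at every point. So $g$ has finite order, although $g(u)=g(-u)$ and $g'(0)=0$.

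## 3. A third Hilbert space and the contraction theorem.

We nest one more space over $\mathfrak M_X$. Let $\mathfrak N=\bigoplus_{j\ge0}\mathfrak M_X^{\otimes j}$ and

$$\Psi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}\kappa_X(\cdot,x)^{\otimes j},\qquad\text{so that}\qquad\langle\Psi(x),\Psi(x')\rangle=\frac1{2-\kappa_X(x,x')}.$$

Kernels of this form were used by Shalev-Shwartz, Shamir and Sridharan (2011). We have $\|\Psi(x)\|\le1$. Under Assumption 1, taking tensor products of the $f_i$ gives, for every multi-index $\alpha$,

$$f(x)^\alpha=\langle F_\alpha,\Psi(x)\rangle,\qquad\|F_\alpha\|_{\mathfrak N}\le2^{(|\alpha|+1)/2}.\tag{3}$$

Thus power series in $f$ with rapidly decaying coefficients are linear in $\Psi$. No single such series of moderate size need approximate $g$ closely. However, given any guess $z$ of the value of $g$, one of them approximates $g$ with an error that is small *relative to the error of the guess*.

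**THEOREM 1.** *Let $g$ satisfy Assumption 2, and let $\eta>0$. There are numbers $b_\alpha\ge0$, depending only on $(\eta,d,k,s,L)$, with*

$$B:=\sum_\alpha2^{(|\alpha|+1)/2}b_\alpha<\infty,$$

*that have the following property. For every $z\in\mathfrak M_Y$ there is a power series $P_z(u)=\sum_\alpha a_{z,\alpha}u^\alpha$, with $\|a_{z,\alpha}\|\le b_\alpha$, such that*

$$\|g(u)-P_z(u)\|\le\eta\,\|g(u)-z\|^s\qquad\text{for all }u\in U.\tag{4}$$

Inequality (4) holds on every branch of the link at once, and also where the guess is poor. So an iteration based on it needs no initial estimate and never has to decide on which branch a curve lies. Furthermore, all the $P_z\circ f$ are combinations of the same elements $F_\alpha$.

## 4. Estimation.

One step of the procedure updates a function $\tilde m$ with values in the unit ball of $\mathfrak M_Y$. Step $\ell$ uses two fresh samples, each of size $\nu=2^\ell$. Unless stated otherwise, we take

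$$M_0=\lceil\nu^{1/7}\rceil,\qquad\lambda=\nu^{-1/2}.$$

### 4.1. *Slicing.*

For each $j=1,\dots,\ell$, build a list as follows. Start from $\{0\}$ and go through the curves of the first sample. Append $\tilde m(X_i)$ with probability equal to its distance from the current list raised to the power $2j$. Stop when the sample is exhausted or $M_0$ points have been appended. This is a capped form of the adaptive sampling of Meyerson (2001) and Aggarwal, Deshpande and Kannan (2009).

Merge the lists into $z_1,\dots,z_M$, so that $M\le1+\ell M_0$. The slice $\iota(x)$ of a curve $x$ is the smallest index of a center nearest to $\tilde m(x)$.

### 4.2. *Fitting.*

Let $\nu_j$ be the number of curves of the second sample in slice $j$, and put $w_j=\nu_j/\nu+1/M$. Note that $\sum_jw_j=2$. For operators $\Theta_j:\mathfrak N\to\mathfrak M_Y$, let $\|\Theta\|_*$ be the trace norm of the stacked operator

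$$\psi\mapsto(\sqrt{w_1}\,\Theta_1\psi,\dots,\sqrt{w_M}\,\Theta_M\psi).$$

Let $\hat\Theta$ minimize, to within $1/\nu$, the convex function

$$\frac1\nu\sum_{i=1}^\nu\|\phi(Y_i)-\Theta_{\iota(X_i)}\Psi(X_i)\|^2+\lambda\|\Theta\|_*^2.\tag{5}$$

The update $\tilde m^+(x)$ is the projection of $\hat\Theta_{\iota(x)}\Psi(x)$ on to the unit ball. The penalty is that of multi-task feature learning [Argyriou, Evgeniou and Pontil (2008)]. Here it makes the slices share one reduction of $\Psi(X)$.

### 4.3. *Iteration and coordinate representation.*

Given $n\ge8$ independent observations, start with $\hat m_0=0$ and perform steps $\ell=1,\dots,K$, where $K=\lfloor\log_2n\rfloor-2$. This uses fewer than $n$ observations. We call $\hat m=\hat m_K$ *recursive GSIR*, or r-GSIR. It does not use $d$, $k$, $s$ or $L$.

Composing each $\Theta_j$ with the projections on to $\operatorname{span}\{\Psi(X_i)\}$ and $\operatorname{span}\{\phi(Y_i)\}$ increases neither term of (5). We may therefore replace $\Psi(X_i)$ and $\phi(Y_i)$ by their coordinates in orthonormal bases of these spans, computed from the two Gram matrices. Then (5) is a trace-norm regularized least squares problem in a matrix of size at most $M\nu\times\nu$. Hence fitting and evaluating $\hat m$ take polynomially many real arithmetic operations and kernel evaluations. The polynomial does not depend on the model.

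## 5. Asymptotic analysis.

### 5.1. *Convergence rate for arbitrary curves.*

The next two lemmas describe the two halves of a step. In both, $\tilde m$ is fixed.

**LEMMA 1.** *Under Assumptions 1 and 2, if $\ell\ge s$, then*

$$E\int\|\tilde m(x)-z_{\iota(x)}\|^{2s}dP_X(x)\le C\{\|\tilde m-g\circ f\|_2^2+M_0^{-2s/d}+M_0/\nu\},$$

*where $C$ depends only on $(d,s,L)$.*

Let $\tau_J$ be the sum of all but the $J$ largest eigenvalues of $E[\Psi(X)\otimes\Psi(X)]$.

**LEMMA 2.** *There are absolute constants $c_0$ and $C_1$ with the following property. Fix the slices, and suppose $\lambda\ge c_0M\nu^{-1}\log\nu$. Let $\Theta^\circ$ be nonrandom, with $\|\Theta^\circ\|_*^2\le2B^2$ for all weights that sum to 2. Put $F^\circ(x)=\Theta^\circ_{\iota(x)}\Psi(x)$. Then, for every integer $J\ge1$,*

$$E\|\tilde m^+-m\|_2^2\le C_1\Big\{\|F^\circ-m\|_2^2+\lambda B^2+\frac{MJ}\nu+\frac{\min(1+MJ^{-1/2},\,M\tau_J)}{\lambda\nu}\Big\}.$$

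Together with Theorem 1, these lemmas give the main result. It also covers a misspecified model.

**THEOREM 2.** *There are an absolute constant $C_0$ and a constant $C=C(d,k,s,L)$ such that, for every law of $(X,Y)$ and every pair $(f,g)$ satisfying Assumptions 1 and 2, r-GSIR satisfies*

$$E\|\hat m-m\|_2^2\le C_0\|m-g\circ f\|_2^2+C\big(n^{-1/2}+n^{-2s/(7d)}\big).$$

*In particular, if $s\ge2d$, then $\sup_{\mathcal P}E\|\hat m-m\|_2^2\le Cn^{-1/2}$.*

Thus $k+1$ derivatives give a polynomial rate, and $2kd+1$ derivatives give the $L_2$ rate $n^{-1/4}$. The exponent equals that of Li and Song (2017), but the statements differ. Their norm is stronger, and their assumptions are not needed here.

### 5.2. *Convergence rate for smooth curves.*

From here on, $\mathcal H_X$ has an infinite orthonormal basis $e_1,e_2,\dots$, and $\kappa_X$ is the Gaussian kernel on $\mathcal H_X$ with a fixed $\gamma>0$. For $a\ge0$, let $\mathcal P_a$ consist of the members of $\mathcal P$ for which

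$$\sum_ii^{2a}\langle X,e_i\rangle^2\le1\quad\text{almost surely}.$$

**THEOREM 3.** *Let $a>0$ and $0<\beta<(2a+1)/(2a+2)$. There is $\epsilon=\epsilon(a,\beta)>0$ such that, if $s\ge d/\epsilon$, then r-GSIR with $M_0=\lceil\nu^\epsilon\rceil$ and $\lambda=\nu^{-\beta}$ satisfies*

$$\sup_{\mathcal P_a}E\|\hat m-m\|_2^2=O(n^{-\beta}).$$

### 5.3. *Lower bounds.*

In this subsection, the response space has at least two points, and $L$ exceeds a constant that depends on $(d,k,s,\kappa_Y)$.

**THEOREM 4.** *For each $a\ge0$ there is $c>0$ such that every estimator satisfies*

$$\sup_{\mathcal P_a}E\|\hat m-m\|_2^2\ge c\,n^{-(2a+1)/(2a+2)}.$$

Taking $a=0$ shows that r-GSIR attains the minimax rate over $\mathcal P$ when $s\ge2d$. The proof uses a known affine link. So neither ignorance of the link nor its singularities affect the rate.

Call an estimator *one-pass with exponent $A$* if all the functions $x\mapsto\langle\hat m(x),h\rangle$, $h\in\mathfrak M_Y$, lie in a linear space of dimension at most $n^A$ determined by $X_1,\dots,X_n$. The regression fit underlying f-GSIR has this form, since it lies in the span of $1$ and $n$ kernel sections. This remains true for any working kernel, and when the kernel is chosen by cross validation from a list of polynomial length.

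**THEOREM 5.** *For each $A\ge1$ there is $c>0$ such that, for all large $n$, every one-pass estimator with exponent $A$ satisfies*

$$\sup_{\mathcal P}E\|\hat m-m\|_2^2\ge c\,(\log n)^{-6(ks+1)}.$$

The proof is a dimension count with parity functions, as in Allen-Zhu and Li (2019). The theorem concerns the fit itself, and does not cover nonlinear post-processing of it.

## 6. The computational threshold.

Suppose that, given $X$, the response has law $Q_{G(f(X))}$, where $G\in C^\infty(\mathbb I;\mathbb R^q)$. We consider two families:

- $Q_\theta$ is the multinomial logit law on $q+1$ categories;
- $Q_\theta=N(\theta,I_q)$, with a Gaussian kernel $\kappa_Y$.

Let $R_n(\hat m,G)$ be the supremum of $E\|\hat m-m\|_2^2$ over all $P_X$ and all $f$ satisfying Assumption 1.

If computation is free and $G$ is known, least squares over $f$ gives $R_n=O(n^{-1/2})$ for all $d$ and $q$. This follows from the vector contraction inequality of Maurer (2016), because the loss is Lipschitz in $f(X)$ and the unit ball of $\mathfrak M_X$ has Rademacher complexity at most $n^{-1/2}$.

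For the lower bound we use finite precision. Call an estimator *efficient* if $\hat m(x)(y)$ is computed by randomized Boolean circuits of size polynomial in the input length. The curves are supplied as finitely many rational coordinates, and the responses are rounded to $n$ binary places. The circuits may depend on $G$.

For $T\subseteq\{1,\dots,p\}$ and $\omega\in\{-1,1\}^p$, let $\chi_T(\omega)=\prod_{i\in T}\omega_i$. A *noisy parity example* consists of a uniform $\omega$ and a label that equals $\chi_T(\omega)$, flipped independently with probability $1/4$.

**ASSUMPTION 3.** For each $A$ and all large $p$, no randomized circuit of size $p^{A\log p}$ can, for every $T$, use noisy parity examples to predict $\chi_T$ at a fresh uniform point with probability at least $0.9$.

This is a quasi-polynomial form of the usual conjecture on learning parity with noise. For comparison, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(p/\log p)}$.

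**THEOREM 6.** *For either response family:*

(a) *If $d\le q$, then r-GSIR satisfies $R_n(\hat m,G)=O(n^{-1/2})$ for all $G$ in an open dense subset of $C^\infty(\mathbb I;\mathbb R^q)$.*

(b) *If $d>q$ and Assumption 3 holds, there is a dense $G_\delta$ set of maps $G$ for which no efficient estimator satisfies $R_n(\hat m,G)=O(n^{-\beta})$ for any $\beta>0$.*

Specially chosen oscillating links are known to be hard; see, for example, Song, Zadik and Bruna (2021). Part (b) shows that hardness is typical as soon as there are more indices than response parameters.

For a categorical response, Li and Song (2017, Section 6.7) recommended, on geometric grounds, taking $d$ to be the number of categories minus one. Under Assumption 3, this is exactly the largest number of indices for which a generic link is tractable.

## 7. Conclusions.

Model (1), with indices in an RKHS and a sufficiently smooth link of finite order, can be estimated in polynomial time under any distribution of the curves. For the Gaussian kernel the resulting rate is minimax. The results also give a reason to keep a functional response instead of a scalar summary. By Example 1, each additional direction in which the response varies allows one more index under a generic link.

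There are several limitations. The curves are assumed to be fully observed. We estimate a generator of the central σ-field, not the indices $f_i$, which need not be identifiable. The constant $B$ in our proof is exponential in a power of $L$, so the bounds describe rates and say little about moderate samples. We do not know the least smoothness needed for the minimax rate.

## SUPPLEMENTARY MATERIAL

Throughout, $C$ denotes a constant whose value may change from line to line.

### S.1. *Proofs of Propositions 1 and 2.*

**Proof of Proposition 1.** The mean embedding is a continuous injection of the Polish space of laws of $Y$ into $\mathfrak M_Y$. By the Lusin–Souslin theorem, its inverse is Borel. So the conditional law of $Y$ given $X$ is a measurable function of $m(X)$, and $\sigma(m(X))$ is sufficient. If $\mathcal G$ is sufficient, then $m(X)=E[\phi(Y)|\mathcal G]$ almost surely. ∎

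**Proof of Proposition 2.** (a) We use the Malgrange preparation theorem in the following form: if $G$ is finite at $v$, then $\mathcal E_v$ is a finitely generated module over $\mathcal E_{G(v)}$, acting through composition with $G$ [Golubitsky and Guillemin (1973), Chapter IV, Section 3].

Apply the Cayley–Hamilton theorem to multiplication by the coordinate $u_i$. This gives polynomials $W_i(t;y)$, monic in $t$ and with coefficients smooth in $y$, such that $W_i(u_i;G(u))=0$ near $v$. Hence there is a closed ball $V$ about $v$ on which

$$|W_i(u_i;G(u'))|\le C|G(u)-G(u')|,\qquad u,u'\in V.$$

Cover $\mathbb I$ by finitely many such balls. After multiplying by powers of $t$, we may assume that all the polynomials have the same degree $N$.

Fix $y\in\mathbb R^q$ and one of the balls $V$. Let $u'\in V$ minimize $|G(u')-y|$, so that $|G(u)-G(u')|\le2|G(u)-y|$ on $V$. For $u\in V$, each $u_i$ is then within $C|G(u)-y|^{1/N}$ of the real part of a root of $W_i(\cdot;G(u'))$.

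Collect the resulting points, at most $N^d$ for each ball, and project them on to $\mathbb I$. This gives a set $Z$, of cardinality bounded independently of $y$, such that

$$\operatorname{dist}(u,Z)^N\le C|G(u)-y|\qquad\text{for }u\in\mathbb I.$$

List each point of $Z$ $N$ times, and pad the list to a fixed length with arbitrary points of $\mathbb I$. Since $\mathbb I$ is bounded, (2) follows.

(b) Let $\mathcal I$ be the ideal generated by the components of $G-G(v)$, and let $\mathfrak m$ be the maximal ideal of $\mathcal E_v$. Then $G$ is finite at $v$ if and only if

$$\dim\mathcal E_v/(\mathcal I+\mathfrak m^{l+1})\le l\quad\text{for some }l.\tag{6}$$

Necessity is clear. Conversely, (6) forces $\mathcal I+\mathfrak m^j=\mathcal I+\mathfrak m^{j+1}$ for some $j\le l$, and Nakayama's lemma gives $\mathfrak m^j\subseteq\mathcal I$.

For fixed $l$, condition (6) is a lower bound on the rank of a matrix of derivatives of $G$ at $v$. It is therefore open in $(G,v)$. Compactness of $\mathbb I$ gives openness in $G$.

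For density, let $P$ be a polynomial map, and let

$$G=P+\epsilon(u_1^N,\dots,u_d^N,0,\dots,0),\qquad N>\max(\deg P,0),\quad\epsilon\ne0.$$

Modulo $\mathcal I$, each $u_i^N$ equals a polynomial of lower degree. So every polynomial reduces to a combination of $N^d$ fixed monomials, and (6) holds at every $v$ with $l=N^d$. Polynomial maps are dense, and $\epsilon$ can be arbitrarily small. ∎

### S.2. *Proof of Theorem 1.*

Put $N=ks$. Let $Z\sim N(0,I_d)$, and for $t>0$ define $g_t(u)=Eg(u+tZ)$ and $r=g-g_t$. Since $\|g\|_{C^{N+1}}\le L$,

$$\|r\|_{C^N}\le Lt\sqrt d .$$

With $H_\alpha$ the Hermite polynomials,

$$g_t(u)=E\big[g(tZ)e^{\langle u,Z\rangle/t-|u|^2/(2t^2)}\big]=\sum_\alpha\frac{E[g(tZ)H_\alpha(Z)]}{t^{|\alpha|}\alpha!}\,u^\alpha .$$

Because $EH_\alpha(Z)^2=\alpha!$, the coefficient of $u^\alpha$ has norm at most $Lt^{-|\alpha|}/\sqrt{\alpha!}$.

Given $z$, choose $v\in U$ to minimize $\|g(v)-z\|$. Then $\|g(u)-g(v)\|\le2\|g(u)-z\|$ on $U$. Take the $k$ points supplied by (2) and repeat each $s$ times. This gives $v_1,\dots,v_N\in\mathbb I$ with

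$$\prod_{j=1}^N|u-v_j|\le(2L)^s\|g(u)-z\|^s,\qquad u\in U.\tag{7}$$

We interpolate $r$ at these points, following Kergin (1980) and Micchelli (1980). Let $[y_0,\dots,y_j]F$ denote the integral of $F(\sum_it_iy_i)$ over the standard simplex, taken to have volume $1/j!$. The fundamental theorem of calculus gives

$$[v_1,\dots,v_j,u]F-[v_1,\dots,v_j,v_{j+1}]F=\big([v_1,\dots,v_{j+1},u]DF\big)(u-v_{j+1}).$$

Starting from $r(u)=[u]r$ and applying this identity $N$ times, we obtain

$$r(u)=Q_z(u)+\big([v_1,\dots,v_N,u]D^Nr\big)(u-v_1,\dots,u-v_N),$$

where

$$Q_z(u)=\sum_{j=0}^{N-1}\big([v_1,\dots,v_{j+1}]D^jr\big)(u-v_1,\dots,u-v_j).$$

The polynomial $Q_z$ has degree less than $N$. Its coefficients have norm at most $C(d,N)\|r\|_{C^N}$, however closely the nodes cluster.

Set $P_z=g_t+Q_z$. By (7),

$$\|g(u)-P_z(u)\|=\|r(u)-Q_z(u)\|\le Lt\sqrt d\,(2L)^s\|g(u)-z\|^s .$$

Choose $t$ so that $Lt\sqrt d\,(2L)^s=\eta$, and put

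$$b_\alpha=Lt^{-|\alpha|}/\sqrt{\alpha!}+C(d,N)Lt\sqrt d\;1\{|\alpha|<N\}.$$

The factorial makes $B$ finite. ∎

### S.3. *Proof of Lemma 1.*

Merging lists only decreases distances, so it suffices to treat the list with $j=s$. Put $\Lambda=3^{2s}$ and $\bar m=g\circ f$. The left-hand side of the lemma is at most 1, so we may assume $M_0\ge8\Lambda$.

Divide $\mathbb I$ into $N=\lfloor(M_0/(8\Lambda))^{1/d}\rfloor^d$ equal cubes, and call their preimages under $f$ *cells*. Cells of probability zero are ignored. On each cell, $\bar m$ varies by at most $h=CM_0^{-1/d}$. Define

$$b(x)=(\|\tilde m(x)-\bar m(x)\|+h)^{2s}.$$

Since $\tilde m$ and $\bar m$ are bounded,

$$\bar b:=Eb(X)\le C\big(\|\tilde m-\bar m\|_2^2+M_0^{-2s/d}\big).$$

Let $\rho(x)$ be the distance from $\tilde m(x)$ to the current list, raised to the power $2s$. For $x$ and $x'$ in the same cell, the triangle inequality gives

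$$\rho(x)\le\Lambda\{\rho(x')+b(x)+b(x')\}.\tag{8}$$

Call a point $x$ of a cell $A$ *good* if $b(x)\le2E[b(X)|X\in A]$. The good points form a set $A'$ with $P_X(A')\ge P_X(A)/2$. Call $A$ *served* once a good point of $A$ has contributed to the list.

If $A$ is served, take $x'$ in (8) to be that point. This gives $\int_A\rho\,dP_X\le3\Lambda\int_Ab\,dP_X$. If $A$ is not served, average (8) over $x'\in A'$ to get

$$\int_A\rho\,dP_X\le2\Lambda\int_{A'}\rho\,dP_X+3\Lambda\int_Ab\,dP_X .$$

Let $D=\int\rho\,dP_X$. Before the cap is reached, $D$ is the conditional probability that the next curve is appended. Let $D'$ be the conditional probability that it is appended and serves a new cell. Summing over cells gives $D\le2\Lambda D'+3\Lambda\bar b$.

Call a step *active* if, just before it, the cap has not been reached and $D>6\Lambda\bar b$. At an active step, $D'\ge D/(4\Lambda)$. At most $N$ steps serve a new cell, so the expected sum of $D$ over active steps is at most $4\Lambda N\le M_0$.

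The value of $D$ never increases. Let $D_{\rm end}$ be its final value. If $D_{\rm end}>6\Lambda\bar b$, there are two cases.

*The cap is not reached.* Then all $\nu$ steps are active. This case contributes at most $M_0/\nu$ to $ED_{\rm end}$.

*The cap is reached.* Then all $M_0$ additions occur at active steps. Put $\varrho=1-1/(8\Lambda)$. For each addition at an active step, take a factor $1/(2\varrho)$ if it serves a new cell, and $1/\varrho$ otherwise. The running product is a supermartingale, because at an active step

$$1-D+(D-D'/2)/\varrho\le1 .$$

In the present case the product ends at or above $2^{-N}\varrho^{-M_0}$. So this case has probability at most

$$2^N\varrho^{M_0}\le\exp\{-(1-\log2)M_0/(8\Lambda)\}\le CM_0^{-2s/d}.$$

Since $D\le1$, we conclude that $ED_{\rm end}\le6\Lambda\bar b+M_0/\nu+CM_0^{-2s/d}$. ∎

### S.4. *Proof of Lemma 2.*

Write $\Psi_i=\Psi(X_i)$, $\iota_i=\iota(X_i)$ and $\xi_i=\phi(Y_i)-m(X_i)$. Given the curves, the $\xi_i$ are independent and centered, with $\|\xi_i\|\le2$ and $E\|\xi_i\|^2\le1$.

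Let $\Delta=\hat\Theta-\Theta^\circ$, and use the same letter for the function $x\mapsto\Delta_{\iota(x)}\Psi(x)$. Denote the empirical norm and inner product by a subscript $\nu$. Compare the values of (5) at $\hat\Theta$ and $\Theta^\circ$, and use $\|\hat\Theta\|_*^2\ge\frac12\|\Delta\|_*^2-\|\Theta^\circ\|_*^2$. This gives

$$\|\Delta\|_\nu^2+\tfrac\lambda2\|\Delta\|_*^2\le2\|m-F^\circ\|_\nu\|\Delta\|_\nu+2\langle\xi,\Delta\rangle_\nu+4\lambda B^2+\nu^{-1}.\tag{9}$$

Let $\Pi_j$ project on to the $J$ leading eigenvectors of $\sum_{i:\iota_i=j}\Psi_i\otimes\Psi_i$, or on to its range if the rank is smaller. We split the noise term according to $\Psi_i=\Pi_{\iota_i}\Psi_i+(I-\Pi_{\iota_i})\Psi_i$.

*The leading part.* The array $(\Delta_{\iota_i}\Pi_{\iota_i}\Psi_i)_{i\le\nu}$ lies in $V\otimes\mathfrak M_Y$, where $V\subseteq\mathbb R^\nu$ depends only on the curves and has dimension at most $MJ$. Its empirical norm is at most $\|\Delta\|_\nu$, because each $\Pi_j$ commutes with the operator that defines it. So this part of $\langle\xi,\Delta\rangle_\nu$ is at most $\zeta\|\Delta\|_\nu$, where $\zeta$ is the empirical norm of the projection of $\xi$ on to $V\otimes\mathfrak M_Y$. We have $E\zeta^2\le MJ/\nu$.

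*The remaining part.* Let $\bar\xi_i\in\mathfrak M_Y^M$ have $\xi_i$ in position $\iota_i$ and zeros elsewhere. Put

$$\psi_i=(\nu w_{\iota_i})^{-1/2}(I-\Pi_{\iota_i})\Psi_i,\qquad Z=\sum_i\bar\xi_i\otimes\psi_i .$$

By the duality of the trace and operator norms, this part is at most $\nu^{-1/2}\|Z\|_{\rm OP}\|\Delta\|_*$.

Since $\nu w_j\ge\nu_j$, the operator $H_j=\sum_{i:\iota_i=j}\psi_i\otimes\psi_i$ has trace at most 1 and operator norm at most $1/J$. Consider

$$ZZ^*=\sum_{i,i'}\langle\psi_i,\psi_{i'}\rangle\,\bar\xi_i\otimes\bar\xi_{i'} .$$

The terms with $i=i'$ form a block diagonal operator of norm at most 4. Given the curves, the sum of the other terms has expected squared Hilbert–Schmidt norm at most

$$2\sum_{i,i'}\langle\psi_i,\psi_{i'}\rangle^2=2\Big\|\sum_jH_j\Big\|_{\rm HS}^2\le2M^2/J .$$

Hence $E\|Z\|_{\rm OP}^2\le4+\sqrt2\,MJ^{-1/2}$.

We also have $E\|Z\|_{\rm OP}^2\le E\sum_i\|\psi_i\|^2\le M\tau_J$. Indeed, $w_j\ge1/M$, and within slice $j$ the projection $\Pi_j$ leaves no larger a residual sum of squares than the leading population projection of rank $J$.

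Insert these bounds in (9), and apply Young's inequality to the three products. With an absolute constant $C$,

$$E\big[\|\Delta\|_\nu^2+\lambda\|\Delta\|_*^2\big]\le C\Big\{\|F^\circ-m\|_2^2+\lambda B^2+\frac{MJ}\nu+\frac{E\|Z\|_{\rm OP}^2}{\lambda\nu}\Big\}.\tag{10}$$

*Passing to the population norm.* We use the following consequence of the operator Bernstein inequality [Rudi, Canas and Rosasco (2013)]. Take $\nu\ge2$ independent copies of a random element of the unit ball of a separable Hilbert space. Their population and empirical second-moment operators satisfy

$$\Sigma\preceq2\hat\Sigma+c_0\nu^{-1}(\log\nu)I$$

with probability at least $1-1/\nu$, where $c_0$ is an absolute constant.

Apply this to the element of $\mathfrak N^M$ that has $\Psi(X)$ in position $\iota(X)$ and zeros elsewhere. Since $\sum_j\|\Delta_j\|_{\rm HS}^2\le M\|\Delta\|_*^2$, on that event

$$\|\Delta\|_2^2\le2\|\Delta\|_\nu^2+\lambda\|\Delta\|_*^2 .$$

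The unit ball contains $m(x)$, so $\|\tilde m^+-m\|_2\le\|\Delta\|_2+\|F^\circ-m\|_2$. Off the event, the squared error is at most 4. The lemma now follows from (10). ∎

### S.5. *Proofs of Theorems 2 and 3.*

**Proof of Theorem 2.** Put $\bar m=g\circ f$, $\delta=\|m-\bar m\|_2^2$ and $R_\ell=E\|\hat m_\ell-m\|_2^2$.

At step $\ell$, condition on $\tilde m=\hat m_{\ell-1}$ and on the centers. With the coefficients from Theorem 1, define

$$\Theta_j^\circ=\sum_\alpha a_{z_j,\alpha}\otimes F_\alpha .$$

The stacked operator is a sum over $\alpha$ of operators of rank at most one. By (3),

$$\|\Theta^\circ\|_*\le\sum_\alpha\Big(\sum_jw_j\|a_{z_j,\alpha}\|^2\Big)^{1/2}\|F_\alpha\|\le\sqrt2\,B .$$

This bound does not depend on $M$. Also $F^\circ(x)=P_{z_{\iota(x)}}(f(x))$, so (4) gives, almost surely,

$$\|F^\circ(x)-\bar m(x)\|\le\eta\big(\|\bar m(x)-\tilde m(x)\|+\|\tilde m(x)-z_{\iota(x)}\|\big)^s .$$

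By Lemma 1 and the boundedness of $\bar m-\tilde m$,

$$E\|F^\circ-\bar m\|_2^2\le C\eta^2\big(R_{\ell-1}+\delta+M_0^{-2s/d}+M_0/\nu\big).$$

Here $C$ does not depend on $\eta$. Fix $\eta$ so that $2C_1C\eta^2\le1/4$; this also fixes $B$.

Let $\bar M=1+\ell M_0$. Whenever $\ell\ge s$ and $\lambda\ge c_0\bar M\nu^{-1}\log\nu$, Lemma 2 yields

$$R_\ell\le\tfrac14R_{\ell-1}+(2C_1+\tfrac14)\delta+C\Big\{M_0^{-2s/d}+\lambda+\frac{\bar MJ}\nu+\frac{\min(1+\bar MJ^{-1/2},\,\bar M\tau_J)}{\lambda\nu}\Big\}.\tag{11}$$

Take $J=\bar M^2$. Then $\bar MJ/\nu\le C\ell^3\nu^{-4/7}$, so the expression in braces is at most $C\nu^{-\beta}$, where $\beta=\min\{1/2,\,2s/(7d)\}$.

The two side conditions fail for only boundedly many $\ell$, and $R_\ell\le4$ always. So, after enlarging $C$,

$$R_\ell\le\tfrac14R_{\ell-1}+(2C_1+\tfrac14)\delta+C2^{-\ell\beta}\qquad\text{for all }\ell\ge1 .$$

Since $\beta\le1$ and $R_0\le1$, iteration gives

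$$R_K\le4^{-K}+\tfrac43(2C_1+\tfrac14)\delta+2C\,2^{-K\beta}.$$

Finally, $2^K\ge n/8$. ∎

**Proof of Theorem 3.** We first show that $\tau_J\le CJ^{-a'}$ for each $0<a'<2a$, uniformly over $\mathcal P_a$.

Write $x_i=\langle x,e_i\rangle$. The kernel $\sum_j2^{-j-1}\kappa_X^j$ has the features

$$\psi_{j,\alpha}(x)=2^{-(j+1)/2}e^{-j\gamma\|x\|^2}\prod_i\frac{(\sqrt{2j\gamma}\,x_i)^{\alpha_i}}{\sqrt{\alpha_i!}},$$

indexed by $j\ge0$ and finitely supported multi-indices $\alpha$. For fixed $j$ and $x$, the numbers $2^{j+1}\psi_{j,\alpha}(x)^2$ are the joint probabilities of independent Poisson variables with means $2j\gamma x_i^2$.

Choose $t$ with $e^{2\gamma t}=1.2$, and define the weights

$$\Omega_{j,\alpha}=1.2^j\prod_i(1+ti^{2a})^{\alpha_i}.$$

The Poisson generating function gives, almost surely,

$$\sum_{j,\alpha}\Omega_{j,\alpha}\psi_{j,\alpha}(X)^2\le\sum_j2^{-j-1}1.44^j\le2 .$$

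Moreover $\sum_{j,\alpha}\Omega_{j,\alpha}^{-1/a'}<\infty$, because $\sum_i(1+ti^{2a})^{-1/a'}<\infty$. So the $J$th smallest weight is at least $cJ^{a'}$. Projecting on to the $J$ features of smallest weight proves the claim.

Now choose $a'<2a$ with $\beta<(1+a')/(2+a')$. Then choose $\epsilon>0$ so small that $2\epsilon<1-\beta$ and

$$2\epsilon-a'(1-\beta-2\epsilon)+\beta-1\le-\beta .$$

We have $\bar M\le C\nu^{2\epsilon}$. With $J=\lceil\nu^{1-\beta-2\epsilon}\rceil$, each term in the braces of (11) is $O(\nu^{-\beta})$. The side conditions hold for large $\ell$, and the recursion is solved as before. ∎

### S.6. *Proofs of Theorems 4 and 5.*

Expanding $e^{2\gamma\langle x,x'\rangle}$ in a power series shows that, for $b\in\mathcal H_X$,

$$\Big\|e^{-\gamma\|\cdot\|^2}\sum_{j=0}^pc_j\langle b,\cdot\rangle^j\Big\|_{\mathfrak M_X}^2=\sum_{j=0}^p\frac{c_j^2\,j!\,\|b\|^{2j}}{(2\gamma)^j}.\tag{12}$$

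In both proofs, $Y$ takes two values, with features $\phi_0\ne\phi_1$. We take $f_2=\dots=f_d=0$ and $U=[-1,1]\times\{0\}^{d-1}$. The link is $\phi_0+\varpi(u_1)(\phi_1-\phi_0)$, cut off smoothly outside $\mathbb I$.

Suppose that $\varpi'\ge1/8$ and that the derivatives of $\varpi$ up to order $ks+1$ are bounded by a fixed constant on $[-2,2]$. Then Assumption 2 holds for large $L$, with $v_1=\dots=v_k=v$.

**Proof of Theorem 4.** Take $\varpi(u)=1/2+u/4$ and $J=\lceil n^{1/(2a+2)}\rceil$. Let $X$ be uniform on $\{J^{-a}e_i:i\le J\}$. For $\omega\in\{-1,1\}^J$ and $0<\epsilon\le1$, put

$$f_1(x)=\epsilon\sqrt{2\gamma/J}\;e^{-\gamma\|x\|^2}\sum_{i\le J}\omega_i\langle e_i,x\rangle .$$

By (12), this function has norm $\epsilon$. Its value at the $i$th design point is $\omega_it$, where $t\asymp\epsilon J^{-a-1/2}$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cnt^2/J\le C\epsilon^2$. For small $\epsilon$, Assouad's lemma bounds the minimax risk below by $ct^2$. This has order $n^{-(2a+1)/(2a+2)}$. ∎

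The remaining proofs use a common design. For $\omega$ uniform on $\{-1,1\}^p$, let

$$x_\omega=p^{-1}\Big(e_{p+1}+\sum_{i\le p}\omega_ie_i\Big),\qquad N_T(\omega)=\#\{i\in T:\omega_i=-1\}.$$

Thus $\chi_T=(-1)^{N_T}$. Call a sequence $u^0,\dots,u^p\in\mathbb I$ *realizable* if, for every $T$, some $f$ satisfying Assumption 1 has $f(x_\omega)=u^{N_T(\omega)}$ for all $\omega$.

**LEMMA 3.** *Let $\Gamma$ be an $\mathbb R^d$-valued function, real analytic near $0$, with $\Gamma(0)\in(-1,1)^d$. Let $\Gamma^{(p)}$ be its Taylor polynomial of degree $p$. For all large $p$, the sequence $u^j=\Gamma^{(p)}(j/p^3)$, $0\le j\le p$, is realizable.*

**Proof.** Let $b=(2p^2)^{-1}\big(|T|e_{p+1}-\sum_{i\in T}e_i\big)$. Then $\langle b,x_\omega\rangle=N_T(\omega)/p^3$ and $\|b\|\le1/p$. All the $x_\omega$ have squared norm $\varrho_p=(p+1)/p^2$. Put

$$f(x)=e^{\gamma\varrho_p}e^{-\gamma\|x\|^2}\,\Gamma^{(p)}(\langle b,x\rangle).$$

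This function takes the required values. For $j\ge1$, the $j$th Taylor coefficient of $\Gamma$ is bounded by $C^j$. Also $j!\le p^j$ for $j\le p$. So (12) gives

$$\|f_i\|^2\le e^{2\gamma\varrho_p}\Big\{\Gamma_i(0)^2+\sum_{j\ge1}(C/p)^j\Big\},$$

which is less than 1 for large $p$. ∎

**Proof of Theorem 5.** Let $p=\lceil A\log_2n\rceil+1$ and $\delta=p^{-3(ks+1)}$. By Lemma 3 with $\Gamma(t)=(t,0,\dots,0)$, we may take $f_1(x_\omega)=N_T(\omega)/p^3$. Use the two links

$$\varpi_\pm(u)=1/2+u/4\pm\delta\cos(\pi p^3u).$$

Both meet the requirements above when $p$ is large.

Let $h$ be the unit vector along $\phi_1-\phi_0$. The two functions $\langle m_\pm,h\rangle$ differ by $2\delta\|\phi_1-\phi_0\|\chi_T$.

Let $V\subseteq L_2(P_X)$ be the linear space of the estimator. Its distribution depends on neither $T$ nor the sign. By the triangle inequality, the sum of the two risks is at least $c\delta^2E\operatorname{dist}(\chi_T,V)^2$. The $\chi_T$ form an orthonormal basis of $L_2(P_X)$, so

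$$2^{-p}\sum_T\operatorname{dist}(\chi_T,V)^2\ge1-2^{-p}n^A\ge1/2 .$$

Hence some $T$ and some sign give a risk of at least $c\delta^2/4$. ∎

### S.7. *Proof of Theorem 6.*

(a) In both families, $\mu(\theta)=\int\phi\,dQ_\theta$ is a smooth injective immersion. For the Gaussian family this is Example 1. Hence $\mu$ is bi-Lipschitz on compact sets.

By Proposition 2, the link $\mu\circ G$ has finite order on $\mathbb I$ for all $G$ in an open dense set. After a smooth cut-off outside $\mathbb I$, it satisfies Assumption 2 with $s=2d$ and some $k$ and $L$. Theorem 2 applies.

(b) Let $\delta_p=2^{-\lceil\log_2p\rceil^2}$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^q$. Let $O_p$ be the set of maps $G$ for which there are a realizable sequence $u^0,\dots,u^p$ and a point $\theta_0\in\mathbb R^q$ with

$$|G(u^j)-\theta_0-(-1)^j\delta_p\mathbf e|<2^{-p},\qquad j=0,\dots,p.\tag{13}$$

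Realizability does not involve $G$, so $O_p$ is open.

*A generic map belongs to infinitely many $O_p$.* Let $G_0$ be a polynomial map. Choose an interior point of $\mathbb I$ at which $DG_0$ has its largest rank. The rank is constant near this point and is at most $q<d$. By the analytic constant rank theorem, there is a regular analytic arc $\Gamma$ through the point on which $G_0$ equals a constant $\theta_0$. Reparametrize the arc so that one of its coordinates is $\Gamma_i(t)=t_0+t$.

For large $p$, the sequence $u^j=\Gamma^{(p)}(j/p^3)$ is realizable by Lemma 3, and

$$|G_0(u^j)-\theta_0|\le C(C/p^2)^p<2^{-p}.$$

The $i$th coordinate of $u^j$ is exactly $t_0+j/p^3$. Therefore

$$G_p(u)=G_0(u)+\delta_p\cos\{\pi p^3(u_i-t_0)\}\,\mathbf e$$

belongs to $O_p$. Since $\delta_p$ decays faster than every power of $p$, we have $G_p\to G_0$ in $C^\infty$.

Thus $\bigcup_{p\ge P}O_p$ is open and dense for every $P$. By Baire's theorem, the maps lying in infinitely many $O_p$ form a dense $G_\delta$ set.

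*Such a map is hard.* Fix such a $G$, and suppose that an efficient estimator has $R_n=O(n^{-\beta})$ for some $\beta>0$. Take a large $p$ with $G\in O_p$, and put

$$n=\lceil\delta_p^{-3/\beta}\rceil=p^{O(\log p)}.$$

The point $\theta_0$ in (13) lies in a compact set that depends only on $G$. Round it to $p$ binary places, which changes the bound in (13) by a constant factor. Write $Q_\pm=Q_{\theta_0\pm\delta_p\mathbf e}$.

Given a noisy parity example $(\omega,b)$, output the curve $x_\omega$ and a response drawn from

$$\tilde Q_b=(3Q_b-Q_{-b})/2 .$$

In the multinomial family this is a probability law for large $p$. In the Gaussian family its negative part has mass at most $\exp(-c/\delta_p^2)$, and we use the normalized positive part instead. In either case, the rounded response can be sampled to total variation accuracy $2^{-p}$ by a circuit of size polynomial in $n$.

Now $\frac34\tilde Q_\chi+\frac14\tilde Q_{-\chi}=Q_\chi$ for $\chi=\pm1$. Both families are Lipschitz in $\theta$ for the total variation distance. So, by (13), the law of $n$ transformed examples is within $Cn2^{-p}=o(1)$ of the law of a sample from the model in which $f(x_\omega)=u^{N_T(\omega)}$.

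Let $y$ be the category associated with the first logit coordinate in the multinomial case, and let $y=\theta_0+\mathbf e$ in the Gaussian case. The two numbers $\mu(\theta_0\pm\delta_p\mathbf e)(y)$ differ by at least $c\delta_p$. Under the model, $m(x_\omega)(y)$ is within $C2^{-p}$ of the one selected by $\chi_T(\omega)$.

Run the estimator on the transformed sample. At a fresh $\omega$, predict $\chi_T(\omega)$ by comparing $\hat m(x_\omega)(y)$ with the midpoint of these two numbers, rounded to $p$ binary places. By Markov's inequality, the probability of error is at most

$$Cn^{-\beta}\delta_p^{-2}+Cn2^{-p}=o(1),$$

uniformly in $T$.

The whole procedure is a circuit of size $p^{O(\log p)}$ that does not depend on $T$. It exists for infinitely many $p$, which contradicts Assumption 3. ∎
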